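# THE BATCH THRESHOLD OF NASH REJECTION SAMPLING: FROM CONCAVE MAXIMIZATION TO GENERAL-SUM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nash Rejection Sampling (Nash-RS) solves a preference game with KL regularization $\tau$ by training against a Gibbs best response. Its linear convergence guarantee assumes that the opponent responds to the whole policy. In the algorithm, the opponent responds to a batch of $B$ rollouts. We ask how large $B$ must be for training to converge at all, and show that the threshold is $B\asymp\tau^{-2}$. If $B\tau^2\ge1/2$, the expected policy-space update converges linearly to a unique policy, with the step sizes of the exact update, for every preference model. If $B\tau^2$ is small, the same update can simulate learning in any symmetric general-sum game. It can then fail to converge under every non-summable step-size schedule, and for batch sizes of order $\tau^{-\alpha}$ with $\alpha<2$, finding a stationary policy is PPAD-hard. Exploitability has a lower threshold, $B\asymp\tau^{-1}$. Finally, giving the scored rollout a uniformly random weight in the acceptance test restores convergence at every batch size.

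## 1 INTRODUCTION

Preferences pooled from many annotators need not agree with any scalar reward. Nash learning from human feedback (NLHF) therefore aligns a language model to the equilibrium of a regularized constant-sum game (Munos et al., 2024). The constant-sum structure makes this equilibrium unique and efficiently computable.

Nash-RS (Anonymous, 2026) uses the structure to eliminate the second player. The opponent's best response is a Gibbs distribution, the remaining objective is concave, and mirror ascent on it converges linearly. To sample the opponent, Nash-RS draws $B$ rollouts from the current policy and accepts reference responses according to how they fare against these rollouts. Its main experiments use $B=2$ and $\tau=1/2$.

This work asks whether a learner and an opponent that sees only a batch are still playing a constant-sum game. The acceptance probability is exponential in the batch score, so the opponent values the variability of a comparison as well as its mean. The learner has no matching term in its payoff. We show that this mismatch preserves convergence above a threshold and can encode an arbitrary game far enough below it.

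**Contributions.**

- We prove linear convergence of finite-batch Nash-RS when $B\tau^2\ge1/2$, a range that includes $(B,\tau)=(2,1/2)$.
- We show that this condition is necessary up to a constant factor, by simulating general-sum games. We also prove PPAD-hardness at every smaller exponent.
- We determine the worst-case exploitability below the threshold: it is $\Theta(\min\{1,1/(B\tau)\})$.
- We give a small change to the acceptance test that converges for all $B$ and $\tau$.

### 1.1 Related Work

Linear convergence in regularized constant-sum games is known for several methods with exact payoffs (Cen et al., 2021; Sokota et al., 2023; Zhou et al., 2025). The bias from an inner batch is usually carried as an error term in such bounds. Examples include conditional stochastic optimization (Hu et al., 2020), risk-sensitive preference games (Horwitz et al., 2026), and Proposition B.3 of Anonymous (2026). Bernoulli factories can remove this kind of bias by drawing fresh samples for each proposal (Dughmi et al., 2017). Nash-RS reuses one batch for all proposals, and that is the setting studied here.

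The closest work is in evolutionary game theory. The finite-batch opponent is the sampling logit choice rule of Osawa (2026), which builds on sampling best responses (Oyama et al., 2015). Osawa identifies its preference for variable payoffs, the *variance premium*, and the critical scale $B\tau^2\asymp1$. He studies a single population responding to itself, with global stability results for one sample and for two samples in two-action games. We study a learner trained against this rule. Our contributions are the convergence guarantee for any number of responses and the matching negative results.

Our hardness proof uses the idea of imitation games (McLennan & Tourky, 2010) and the ranking construction of McGarvey (1953). The non-convergent game is of the type introduced by Shapley (1964). The exploitability bound follows the inexact-oracle approach of Devolder et al. (2014).

## 2 FINITE-BATCH REWARD AND LINEAR CONVERGENCE

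**Preliminaries.** Fix a prompt. An *instance* consists of a finite response set $\mathcal Y$, a full-support reference policy $\mu$, and a preference model $\mathcal P$. The matrix $A(y,y')=\mathcal P(y\succ y')-\frac12$ is antisymmetric with entries in $[-\frac12,\frac12]$. We write $a_y=A(y,\cdot)$ and $\nu(f)=\mathbb E_\nu f$. Throughout, $B\ge2$ and
$$\beta=\frac1\tau,\qquad h=\frac1{B\tau},\qquad \lambda=\frac1{B\tau^2}=Bh^2 .$$
The Gibbs opponent of $\pi$ is $\pi^{\rm G}\propto\mu e^{\beta A\pi}$, and the policy reward is $\mathcal Z(\pi)=\beta/2-\log\mu(e^{\beta A\pi})$. The exploitability of $\pi$ is
$$\mathcal E_\tau(\pi)=\max_{\pi'}\{\langle\pi',A\pi\rangle-\tau\,\mathrm{KL}(\pi'\|\mu)\}+\tau\,\mathrm{KL}(\pi\|\mu)=\tau\big[\log\mu(e^{\beta A\pi})+\mathrm{KL}(\pi\|\mu)\big].$$
The regularized Nash policy $\pi_\star$ satisfies $\mathcal E_\tau(\pi_\star)=0$ and $\mathrm{KL}(\pi_\star\|\mu)\le\beta/2$. Moreover, $\mathrm{KL}(\pi\|\pi_\star)\le\beta\mathcal E_\tau(\pi)$ for all $\pi$ (Anonymous, 2026, Section 2.2).

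### 2.1 Finite-Batch Reward

To score a response $y$, draw $Y_1,\dots,Y_k$ independently from $\pi$. Propose $y'\sim\mu$ until acceptance, accepting with probability $\exp(-h[w\mathcal P(y\succ y')+\sum_l\mathcal P(Y_l\succ y')])$. Given the batch, the accepted opponent has law
$$q\propto\mu\exp\Big(-h\Big[wa_y+\sum_{l=1}^ka_{Y_l}\Big]\Big).$$
We consider three rules.

- **Independent:** $k=B$ and $w=0$. This is Algorithms 1 and 2 of Anonymous (2026), with $B_1=B$.
- **Shared:** $k=B-1$ and $w=1$. The scored rollout belongs to the batch, as described in that paper's introduction.
- **Randomized:** $k=B-1$, and $w\sim\mathrm{Unif}[0,1]$ is drawn once per scored rollout. This is our modification.

Up to an additive constant, the expected implicit reward is $r_\pi(y)=\beta\,\mathbb E\,q(a_y)$. It does not depend on how many opponents are accepted. Substituting it into the Nash-RS update gives
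$$\pi_0=\mu,\qquad \pi_{t+1}\propto\pi_t^{1-\gamma_t}\big(\mu e^{r_{\pi_t}}\big)^{\gamma_t},\qquad 0<\gamma_t\le1. \tag{2.1}$$
Let $\Phi(\pi)\propto\mu e^{r_\pi}$. We call $\pi$ *stationary* if $\pi=\Phi(\pi)$. Stationary policies exist by Brouwer's theorem.

### 2.2 Linear Convergence

The reward $r_\pi$ need not be a gradient, so the analysis of the exact update does not apply. Treating the batch as a perturbation is also wasteful, because the learner multiplies the opponent's error by $1/\tau$. We show instead that the leading error is absorbed by the opponent's own negative feedback. What remains has order $\lambda^2$, and the KL penalty controls it.

**Theorem 2.1** (Linear convergence above the threshold). *Suppose that $B\tau^2\ge1/2$. Under each rule, every instance has a unique stationary policy $\pi_B$. If $\gamma_t=\gamma\le(1+\tau^{-2})^{-1}$, then*
$$\mathrm{KL}(\pi_B\|\pi_T)\le\tau^{-1}(1-\gamma/2)^T .$$
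*If $r_{\pi_t}$ is replaced by a conditionally unbiased estimate with entries in $[-\beta/2,\beta/2]$, the bound holds in expectation with the additional term $\gamma/(4\tau^2)$.*

The next result places no condition on $B\tau^2$.

**Theorem 2.2** (Exploitability). *Under each rule, every stationary policy $\pi$ satisfies*
$$\mathrm{KL}(\pi\|\pi_\star)\le\frac{\mathcal E_\tau(\pi)}\tau\le\frac1{5(B\tau^2)^2}.$$
*If $\gamma_t=\gamma\le(1+\tau^{-2})^{-1}$, then the iterates, whether or not they converge, satisfy*
$$\frac1T\sum_{t=1}^T\mathcal E_\tau(\pi_t)\le\frac2{B\tau}+\frac1{2\gamma T}.$$

Both theorems are proved in Appendix A.

## 3 NASH REJECTION SAMPLING BELOW THE THRESHOLD

### 3.1 General-Sum Games

A matrix $M\in\mathbb R^{n\times n}$ defines a symmetric general-sum game, in which strategy $i$ earns $(Mx)_i$ against the mixed strategy $x$. With a small batch, Nash-RS can reproduce regularized exponential-weights learning in this game.

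**Theorem 3.1** (Simulation). *Fix $M$, a full-support distribution $x^{\rm ref}$ on $[n]$, and $\varepsilon>0$. There is $c>0$ such that the following holds for the independent rule and for the shared rule. Whenever $B\tau^2\le c$, some instance has disjoint response classes $\mathcal Y_1,\dots,\mathcal Y_n$ on which every iterate of (2.1), for every step-size sequence, puts total mass at least $1-\varepsilon$. The conditional class probabilities $x_t$ satisfy*
$$x_t\propto x^{\rm ref}e^{\theta_t+\zeta_t},\qquad\|\zeta_t\|_\infty\le\varepsilon,\qquad\theta_0=0,\qquad\theta_{t+1}=(1-\gamma_t)\theta_t+\gamma_tMx_t .$$

The construction adds *probe* responses, which the opponent selects and the learner avoids. The variability of their comparisons determines which probe is selected. The reward it pays can be set separately.

**Theorem 3.2** (Both thresholds are tight). *There are absolute constants $c,c'>0$ such that, for the independent rule and for the shared rule, the following hold whenever $B\tau^2\le c$.*

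1. *On some instance, (2.1) fails to converge for every step-size sequence with $\sum_t\gamma_t=\infty$.*
2. *On some instance, $\mathcal E_\tau(\pi_t)\ge c'\min\{1,1/(B\tau)\}$ for every step-size sequence and every $t$.*

### 3.2 Computational Hardness

One might try to reach a stationary policy with a different optimizer. The next theorem shows that this is hard even when the preferences come from a population of annotators with transitive rankings.

**Theorem 3.3** (PPAD-hardness). *Fix a rational $\alpha\in[0,2)$ and use the independent rule with $B=\lceil2\tau^{-\alpha}\rceil$. Given $\tau$ and an explicit instance, it is PPAD-hard to find $\pi$ with $\|\pi-\Phi(\pi)\|_1\le\tau^3$. This holds even when $1/\tau$ is polynomial in $|\mathcal Y|$ and $\mathcal P$ is induced by a distribution over rankings.*

In contrast, for $\alpha=2$, Theorem 2.1 and the Lipschitz bound in Lemma A.1 solve this problem in randomized time polynomial in the input size and $1/\tau$.

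### 3.3 A Convergent Acceptance Rule

The weights $w=0$ and $w=1$ can both fail to converge. A uniformly random weight does not, because it turns the implicit reward into a leave-one-out gradient of the kind used for multi-sample objectives (Mnih & Rezende, 2016).

**Proposition 3.4** (Convergence at every batch size). *Let $\hat\pi$ be the empirical distribution of $B$ draws from $\pi$, and let $F_B(\pi)=\mathbb E\mathcal Z(\hat\pi)-\mathrm{KL}(\pi\|\mu)$. Under the randomized rule with $\gamma_t=\gamma\le(1+\tau^{-2})^{-1}$, the sequence $F_B(\pi_t)$ is nondecreasing and $\pi_t$ converges to a stationary policy.*

By Theorem 2.2, the limit has exploitability at most $2/(B\tau)$. Proofs for this section are in Appendix B.

## 4 COMPARISON WITH EXISTING GUARANTEES

For the exact update, Anonymous (2026) proves the contraction factor $1-\gamma$. Theorem 2.1 obtains $1-\gamma/2$ with a finite batch and the same step sizes. That paper's stochastic $O(1/T)$ rate assumes unbiased gradients, which its sampler does not supply. For biased gradients, its analysis places the iterates in a neighborhood of $\pi_\star$ and does not determine whether they converge. Table 1 summarizes what happens.

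*Table 1: Worst-case behavior of the independent and shared rules for small $\tau$.*

| Batch size | Iterates | Long-run exploitability |
|---|---|---|
| $B\ge\tau^{-2}/2$ | Converge linearly | $O(1/(B^2\tau^3))$ |
| $\tau^{-1}\le B\le c\tau^{-2}$ | Need not converge | $\Theta(1/(B\tau))$ |
| $B\le\tau^{-1}$ | Need not converge | $\Theta(1)$ |

## 5 CONCLUSION

Nash-RS needs of order $\tau^{-1}$ rollouts to guarantee small exploitability and of order $\tau^{-2}$ to guarantee convergence. Far enough below the second threshold, it inherits the difficulties of general-sum games.

Our results concern policy-space updates and do not cover PPO or neural parameterizations. The negative results are worst-case statements about the expected update, and their constants are too small to predict failure at practical values of $\tau$. The exact threshold constant remains open, as does the extension of Theorem 3.3 to the shared rule.

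## A PROOFS FOR SECTION 2

Write $\operatorname{osc}f=\max f-\min f$. If $\nu'\propto\nu e^g$, then
$$|\nu'(f)-\nu(f)|\le\tfrac14\operatorname{osc}f\,\operatorname{osc}g,\qquad\mathrm{KL}(\nu\|\nu')\le\tfrac18(\operatorname{osc}g)^2. \tag{A.1}$$
The first bound follows by integrating $\mathrm{Cov}(f,g)$ along the tilts $\nu e^{sg}$. The second is Hoeffding's lemma.

Let $\pi^+$ be one step of (2.1) from $\pi$, and put $S_\pi(u)=\langle u,r_\pi\rangle-\mathrm{KL}(u\|\mu)$. The function $\gamma S_\pi(u)-(1-\gamma)\mathrm{KL}(u\|\pi)$ equals a constant minus $\mathrm{KL}(u\|\pi^+)$. Hence, for every policy $u$,
$$\gamma[S_\pi(u)-S_\pi(\pi^+)]=(1-\gamma)[\mathrm{KL}(u\|\pi)-\mathrm{KL}(\pi^+\|\pi)]-\mathrm{KL}(u\|\pi^+). \tag{A.2}$$
Since $\operatorname{osc}r_\pi\le\beta$, all iterates and stationary policies lie between $e^{-\beta}\mu$ and $e^\beta\mu$. The condition $\gamma\le(1+\tau^{-2})^{-1}$ is equivalent to $(1-\gamma)/\gamma\ge\beta^2$.

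### A.1 Proof of Theorem 2.1

**Lemma A.1.** *Let $v=\pi-\pi'$ and $d=\|v\|_1$. Then $\|r_\pi-r_{\pi'}\|_\infty\le\beta^2d/4$, and hence $\|\Phi(\pi)-\Phi(\pi')\|_1\le\beta^2d/4$. If $h\le1$, there is also $U\ge0$ such that*
$$\langle v,r_\pi-r_{\pi'}\rangle\le-U^2+\tfrac\lambda4Ud+0.068\lambda^2d^2,\qquad\|r_\pi-r_{\pi'}\|_\infty\le\tfrac{\sqrt e}2\beta U+0.068\lambda^2d .$$

*Proof.* Fix $w\in[0,1]$. Change the laws of the $k$ rollouts from $\pi'$ to $\pi$ one at a time. At a uniformly random stage, let $\nu\propto\mu e^{-h\sum a_{Y_l}}$, where the sum is over the other $k-1$ rollouts. The law of $\nu$ depends on neither $y$ nor $w$, and
$$r_\pi(y)-r_{\pi'}(y)=\beta k\,\mathbb E\sum_zv_z\kappa(y,z),\qquad\kappa(y,z)=\frac{\nu(a_ye^{-wha_y-ha_z})}{\nu(e^{-wha_y-ha_z})}-\frac{\nu(a_ye^{-wha_y})}{\nu(e^{-wha_y})}.$$
The subtracted term contributes nothing because $\sum_zv_z=0$. By (A.1), $|\kappa|\le h/4$. This gives the Lipschitz bound for $r$, and (A.1) then gives the one for $\Phi$.

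Now let $h\le1$, and take norms and inner products of functions in $L^2(\nu)$. For $0\le s\le h$, put $\rho_y(s)=e^{-sa_y}/\nu(e^{-sa_y})\le e$. Let $m$ and $\sigma^2$ be the mean and variance of $a_y$ under $\rho_y(s)\nu$. Then
$$\rho_y'=-(a_y-m)\rho_y,\qquad\rho_y''=\big((a_y-m)^2-\sigma^2\big)\rho_y .$$
A variable with range at most one has variance at most $1/4$ and fourth central moment at most $1/12$. Thus $\|\rho_y'\|\le\sqrt e/2$ and $\|\rho_y''\|\le\sqrt{e/12}\le1/2$. Since $\max\rho_y\le e^h\min\rho_y$, we also have
$$\|\rho_y-1\|^2\le(\max\rho_y-1)(1-\min\rho_y)\le\sinh^2(h/2)\le0.272h^2 .$$

Set $u_y=\rho_y(h)-1$ and $g_y=-\rho_y'(wh)$. The definition of $\kappa$ gives
$$\kappa(y,z)\big(1+\langle\rho_y(wh)-1,u_z\rangle\big)=\langle g_y,u_z\rangle .$$
Therefore $|\kappa(y,z)-\langle g_y,u_z\rangle|\le(h/4)(0.272h^2)=0.068h^3$. Moreover,
$$\|u_y+hg_y\|\le\int_0^h\|\rho_y'(s)-\rho_y'(wh)\|\,ds\le h^2/4 .$$

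Write $u_v=\sum_yv_yu_y$ and $g_v=\sum_yv_yg_y$, and define $U^2=Bk\,\mathbb E\|u_v\|^2$. We use $\beta=Bh$, $k\le B$ and $\beta kh^3\le\lambda^2$. The sup-norm bound follows from $\|g_y\|\le\sqrt e/2$ and $k\,\mathbb E\|u_v\|\le U$. The other bound follows from
$$\beta k\,\mathbb E\langle g_v,u_v\rangle=-U^2+Bk\,\mathbb E\langle u_v+hg_v,u_v\rangle\le-U^2+\tfrac\lambda4Ud .$$
Since $U$ does not depend on $w$, averaging over $w$ covers the randomized rule. □

*Proof of Theorem 2.1.* Here $\lambda\le2\le B$, so $h\le1$ and $\beta^2=B\lambda\ge\lambda^2$. Let $\pi_B$ be any stationary policy. For a full-support $\pi$, put $d=\|\pi-\pi_B\|_1$ and $s=\|\pi^+-\pi\|_1$. Stationarity gives
$$S_\pi(\pi_B)-S_\pi(\pi^+)=\mathrm{KL}(\pi^+\|\pi_B)-\langle\pi^+-\pi_B,r_\pi-r_{\pi_B}\rangle .$$
Insert this into (A.2), and apply Pinsker's inequality and Lemma A.1. We obtain $\mathrm{KL}(\pi_B\|\pi^+)\le(1-\gamma)\mathrm{KL}(\pi_B\|\pi)+\gamma Q$, where
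$$Q=-\tfrac12(d-s)^2-\tfrac12\beta^2s^2-U^2+U\big(\tfrac\lambda4d+\tfrac{\sqrt e}2\beta s\big)+0.068\lambda^2d(d+s).$$
By Cauchy–Schwarz, the terms containing $U$ sum to at most
$$\tfrac14\big(\tfrac\lambda4d+\tfrac{\sqrt e}2\beta s\big)^2\le\frac{\lambda^2d^2}{64(1-e/4)}+\frac{\beta^2s^2}4\le0.049\lambda^2d^2+\frac{\beta^2s^2}4 .$$
With $\vartheta=\lambda^2/4\in[0,1]$, it follows that
$$Q\le-\tfrac12(d-s)^2+\vartheta\,(0.468d^2+0.272ds-s^2).$$
The right side is affine in $\vartheta$ and nonpositive at $\vartheta=0$. At $\vartheta=1$ it equals
$$-0.032d^2+1.272ds-1.5s^2\le(1.272^2/6-0.032)d^2\le d^2/4 .$$
Hence $Q\le d^2/4\le\frac12\mathrm{KL}(\pi_B\|\pi)$, so each step contracts $\mathrm{KL}(\pi_B\|\cdot)$ by the factor $1-\gamma/2$. This proves uniqueness. Together with $\mathrm{KL}(\pi_B\|\mu)\le\beta$, it proves the rate.

A centered estimation error $\zeta$ changes $\mathrm{KL}(\pi_B\|\pi^+)$ by $\log\pi^+(e^{\gamma\zeta})-\gamma\pi_B(\zeta)$. By Jensen's inequality and Hoeffding's lemma, this has conditional mean at most $\gamma^2\beta^2/8$. Summing the geometric series gives the additional term $\gamma\beta^2/4$. □

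### A.2 Proof of Theorem 2.2

Let $\bar q=\mathbb E\,\hat\pi^{\rm G}$, where $\hat\pi$ is the empirical distribution of $B$ draws from $\pi$. We first show that
$$-\lambda/8\le\log(\bar q/\pi^{\rm G})\le\lambda/2. \tag{A.3}$$
With $\xi=\beta A(\hat\pi-\pi)$, the ratio $\bar q/\pi^{\rm G}$ at $y$ is $\mathbb E[e^{\xi(y)}/\pi^{\rm G}(e^\xi)]$. By Jensen's inequality, it lies between $1/\pi^{\rm G}(\mathbb Ee^\xi)$ and $\mathbb Ee^{\xi(y)-\pi^{\rm G}(\xi)}$. The exponents are sums of $B$ independent centered terms, with ranges at most $h$ and $2h$ respectively. Hoeffding's lemma gives (A.3).

Couple the rules by using the same rollouts. The opponent of any rule is then a tilt of the independent rule's opponent, by a function of oscillation at most $2h$. Thus $\|r_\pi-\beta A\bar q\|_\infty\le\lambda/2$ by (A.1). By antisymmetry, every policy $u$ satisfies
$$\beta\mathcal E_\tau(u)=\mathrm{KL}(\bar q\|u^{\rm G})-\mathrm{KL}(\bar q\|\mu)-\beta\langle u,A\bar q\rangle+\mathrm{KL}(u\|\mu).$$
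Subtracting the same identity at $\pi_\star$ yields
$$\beta\mathcal E_\tau(u)\le\mathrm{KL}(\bar q\|u^{\rm G})+\tfrac\lambda2\|u-\pi_\star\|_1+S_\pi(\pi_\star)-S_\pi(u). \tag{A.4}$$

If $\pi$ is stationary, take $u=\pi$. The first term is at most $(5\lambda/8)^2/8$ by (A.1) and (A.3). Since $S_\pi(\pi_\star)-S_\pi(\pi)=-\mathrm{KL}(\pi_\star\|\pi)$, Pinsker's inequality bounds the remaining terms by $\lambda^2/8$. The total is at most $\lambda^2/5$.

For the iterates, take $u=\pi^+$ and $s=\|\pi^+-\pi\|_1$. The log-ratio of $\pi^{\rm G}$ and $u^{\rm G}$ has oscillation at most $\beta s$. Hence
$$\mathrm{KL}(\bar q\|u^{\rm G})\le\min\big\{\tfrac\lambda2+\beta s,\ \tfrac18(\tfrac{5\lambda}8+\beta s)^2\big\}\le\lambda+\tfrac12\beta^2s^2,$$
where we use the first bound if $\lambda\ge1$ and the second otherwise. Now (A.2), (A.4) and Pinsker's inequality give
$$\gamma\beta\,\mathcal E_\tau(\pi^+)\le2\gamma\lambda+\mathrm{KL}(\pi_\star\|\pi)-\mathrm{KL}(\pi_\star\|\pi^+).$$
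Sum over iterations and use $\mathrm{KL}(\pi_\star\|\mu)\le\beta/2$. □

## B PROOFS FOR SECTION 3

### B.1 Proof of Theorem 3.1

In this subsection $w\in\{0,1\}$. Consider finitely many *types* $\sigma$ with weights $m_\sigma>0$. For each pair of types, let $X_{\sigma\omega}\in[-\frac12,\frac12]$ be a random variable, with $X_{\omega\sigma}$ distributed as $-X_{\sigma\omega}$. Define effective payoffs for the learner and the opponent by
$$R_{\sigma\omega}=\beta\,\frac{\mathbb E[X_{\sigma\omega}e^{-whX_{\sigma\omega}}]}{\mathbb E[e^{-whX_{\sigma\omega}}]},\qquad C_{\sigma\omega}=B\log\mathbb Ee^{-hX_{\sigma\omega}} .$$
For a distribution $f$ on types, let $q_f(\omega)\propto m_\omega\exp(\sum_\sigma f_\sigma C_{\sigma\omega})$.

**Lemma B.1.** *For every $\eta>0$, there is an instance with equally many responses of each type and $\mu(y)\propto m_{{\rm type}(y)}$ that has the following properties.*

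1. *For every $\pi\le e^\beta\mu$ and every $y$ of type $\sigma$, the reward $r_\pi(y)$ is within $\eta$ of $\mathbb E\sum_\omega R_{\sigma\omega}q_f(\omega)$. Here $f$ is the empirical type distribution of the batch, which includes $y$ when $w=1$.*
2. *For every $y'$ of type $\omega$, the average of $A(\cdot,y')$ over type $\sigma$ is within $\eta$ of $\mathbb EX_{\sigma\omega}$.*

*Proof.* Take $N$ responses of each type. Draw $A$ independently on unordered pairs of distinct responses, with the prescribed laws.

Fix distinct $y,y_1,\dots,y_k$, with $y$ of type $\sigma$. Over $y'$ of type $\omega$, average the quantity $\exp(-h[wA(y,y')+\sum_lA(y_l,y')])$, and also its product with $A(y,y')$. Apart from at most $k+1$ terms, each is an average of bounded i.i.d. variables. Their means are $e^{(f^\top C)_\omega}$ and $\tau R_{\sigma\omega}e^{(f^\top C)_\omega}$ respectively.

There are polynomially many tuples in $N$. By Hoeffding's inequality and a union bound, all these averages, and those in part 2, converge uniformly in probability to their means as $N\to\infty$. The normalizing averages are bounded away from zero. Finally, $y,Y_1,\dots,Y_k$ are distinct with probability $1-O(1/N)$, uniformly over $\pi\le e^\beta\mu$. So a suitable realization exists for large $N$. □

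*Proof of Theorem 3.1.* Choose $\delta>0$ with $16\|M\|_2\delta\le\varepsilon$, and a finite Euclidean $\delta$-net of the simplex on $[n]$. Put
$$\Lambda=10^{-3}\min\{\lambda,\beta\},\qquad H=7w\Lambda,\qquad L_i(p)=\frac{B(Mp)_i-wM_{ii}}k .$$
Since $\beta\ge\sqrt\lambda$, we have $\Lambda\to\infty$ as $\lambda\to\infty$. Asymptotic notation below refers to this limit and is uniform in $B$. In particular, $L_i(p)=O(1)$, and $L_i$ is $2\|M\|_2$-Lipschitz.

**Noise.** The inequality $\log\cosh t\ge\frac13\min\{t,t^2\}$ gives $B\log\cosh(h/4)\ge20\Lambda$. So for each $0\le v\le3\Lambda$ there is $a\in[0,\frac14]$ with $B\log\cosh(ha)=v$. Let $\xi(v)$ take the values $\pm a$ with probabilities proportional to $e^{\pm wha}$. Direct calculation, using $\cosh2t\le\cosh^4t$, gives
$$\mathbb E[\xi e^{-wh\xi}]=0,\qquad B\log\mathbb Ee^{-h\xi}=(1-2w)v,\qquad B\log\mathbb Ee^{h\xi}\le(1+2w)v .$$
Also, $\mathbb E\xi\ge0$ and $\mathbb E[\xi e^{wh\xi}]\ge0$.

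**Instance.** The types are *players* $i\in[n]$, with weights $x^{\rm ref}_i$, and *probes* $p$ in the net, with weights $e^{-\Lambda/2}$. Let $v_{ip}=\Lambda(3-|e_i-p|^2)$ if $w=0$, and $v_{ip}=\Lambda|e_i-p|^2$ if $w=1$. Here $e_i$ is the $i$th unit vector. Set
$$X_{ij}=\tfrac{\tau\Lambda}8\operatorname{sgn}(j-i),\qquad X_{ip}=\tau(L_i(p)-H)+\xi(v_{ip}),\qquad X_{pp'}=\pm\tfrac w4\ \text{ with a fair sign}.$$
These lie in $[-\frac12,\frac12]$ for large $\lambda$. Using $t\tanh t\ge\log\cosh t$ in the last row, we obtain the following payoffs.

| $(\sigma,\omega)$ | $R_{\sigma\omega}$ | $C_{\sigma\omega}$ |
|---|---|---|
| $(i,j)$ | $O(\Lambda)$ | $\le\Lambda/8$ |
| $(i,p)$ | $L_i(p)-H$ | $(3+4w)\Lambda-\Lambda\lvert e_i-p\rvert^2+O(1)$ |
| $(p,i)$ | $\le H+O(1)$ | $\le3(1-w)\Lambda+O(1)$ |
| $(p,p')$ | $\le-20w\Lambda$ | a constant $\ge20w\Lambda$ |

Apply Lemma B.1 with $\eta=\min\{\tau,\varepsilon/4\}$, and let $\mathcal Y_i$ be the set of responses of type $i$.

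**Opponent.** Let $\phi$ be the probe mass of $f$, and let $\hat x=(f_i)_{i\in[n]}$. In $q_f$, every probe has log-weight at least $-\Lambda/2+(1-\phi)\Lambda+20w\phi\Lambda-O(1)$. Every player has log-weight at most $\Lambda/8+3(1-w)\phi\Lambda+O(1)$. Thus, if $w=1$ or $\phi\le1/\Lambda$, the opponent is a probe except with probability $O(e^{-3\Lambda/8})$.

Next,
$$\sum_if_i|e_i-p|^2=|\hat x-p|^2-\phi|p|^2+(\text{terms independent of }p).$$
If $\phi\le1/\Lambda$, the log-weight of $p$ is therefore a constant plus $-\Lambda|\hat x-p|^2+O(1)$. Some net point is within $\delta+\phi$ of $\hat x$, so the selected probe is within $2\delta$ of $\hat x$ with probability $1-o(1)$.

**Rewards.** Suppose that $\pi\le e^\beta\mu$ has probe mass at most $e^{-\Lambda/4}$ and conditional class probabilities $x$. When $y\in\mathcal Y_i$ is scored, Markov's inequality gives $\Pr(\phi>1/\Lambda)\le\Lambda e^{-\Lambda/4}$. All $R_{i\omega}$ are $O(\Lambda)$, so exponentially unlikely events contribute $o(1)$ to the reward. Since $L_i$ is affine and $\mathbb E\hat x=(we_i+kx)/B+o(1)$, we have $\mathbb EL_i(\hat x)=(Mx)_i+o(1)$. Hence
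$$|r_\pi(y)+H-(Mx)_i|\le4\|M\|_2\delta+\eta+o(1)\le\varepsilon .$$
For a probe response $y$, the table gives $r_\pi(y)+H\le O(1)$. When $w=1$, this uses that the opponent is a probe with probability $1-o(1)$ for every batch.

**Induction.** Write $\pi_t\propto\mu e^{\psi_t}$, where $\psi_0=0$ and $\psi_{t+1}=(1-\gamma_t)\psi_t+\gamma_t(r_{\pi_t}+H)$. Suppose that all iterates before time $t$ have probe mass at most $e^{-\Lambda/4}$. The reward bounds then give $|\psi_t-\theta_t(i)|\le\varepsilon$ on $\mathcal Y_i$, and $\psi_t\le O(1)$ on probes. Also $\theta_t=O(1)$. So $\pi_t$ has probe mass $O(e^{-\Lambda/2})$, which is at most $\min\{\varepsilon,e^{-\Lambda/4}\}$ for large $\lambda$. This closes the induction. □

### B.2 Proof of Theorem 3.2

*Part 1.* Take indices modulo 3, and let $(M_0x)_i=x_{i-1}-3x_{i+1}$, $K=2000$ and $b=e_1/100$. Apply Theorem 3.1 with $M=KM_0$, $x^{\rm ref}\propto e^{Kb}$ and $\varepsilon=1/4$. The vectors $u_t=\theta_t/K+b$ satisfy
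$$u_{t+1}=(1-\gamma_t)u_t+\gamma_t(M_0x_t+b),\qquad x_t(i)\le e^{K(u_t(i)-u_t(j))+1/2}\quad\text{for all }i,j. \tag{B.1}$$
Define $\ell_j(u)=3u_j-u_{j-1}-2u_{j+1}$ and $V=\max_j\ell_j$. Then
$$2\ell_j(u)-\ell_{j+1}(u)=7(u_j-u_{j+1}),\qquad\ell_j(M_0x)=9x_{j-1}+x_j-10x_{j+1}\ge1-11x_{j+1}.$$

We claim that $V(u_t)\ge0.03$ for all $t$. This holds at $u_0=b$. If it holds at time $t$ with maximizer $j$, then $u_t(j)-u_t(j+1)\ge0.004$, so $x_t(j+1)\le0.001$ by (B.1). Therefore $\ell_j(M_0x_t+b)\ge0.9$, and $V(u_{t+1})\ge\ell_j(u_{t+1})\ge0.03$.

Suppose that $\pi_t$ converges. Then $x_t\to x$ for some $x$, and $\sum_t\gamma_t=\infty$ gives $u_t\to u=M_0x+b$. The claim and the inequality in (B.1) pass to the limit. So some $j$ has $u_j>u_{j+1}$ and $x_{j+1}\le0.001$. It follows that
$$u_j-u_{j-1}\ge x_{j-1}+3x_j-4x_{j+1}-0.01\ge0.9,$$
and hence $x_{j-1}\le0.001$. But then $u_{j+1}-u_j\ge x_j-4x_{j-1}-0.01>0$, a contradiction.

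*Part 2.* Use the instance of Appendix B.1 with $n=2$, $M=0$, uniform $x^{\rm ref}$ and $\varepsilon=1/4$. For large $\lambda$, every iterate has $\pi_t(\mathcal Y_2)\ge1/3$ and probe mass at most $e^{-\Lambda/4}$. Let $\pi'$ be uniform on $\mathcal Y_1$, so that $\mathrm{KL}(\pi'\|\mu)=O(1)$. We have $\mathbb EX_{11}=0$, $\mathbb EX_{12}=\tau\Lambda/8$ and $\mathbb EX_{1p}\ge-7\tau\Lambda$. Part 2 of Lemma B.1 gives
$$\mathcal E_\tau(\pi_t)\ge\langle\pi',A\pi_t\rangle-\tau\,\mathrm{KL}(\pi'\|\mu)\ge\tau\big(\Lambda/24-O(1)\big).$$
Since $\tau\Lambda=10^{-3}\min\{1/(B\tau),1\}$, the result follows. □

### B.3 Proof of Theorem 3.3

**Source problem.** Given $M\in[0,1]^{n\times n}$, consider finding a distribution $z$ such that
$$z_j>0\ \Longrightarrow\ (Mz)_j\ge\max_i(Mz)_i-1/n. \tag{B.2}$$
For every fixed $c>0$, it is PPAD-hard to find an $m^{-c}$-approximate Nash equilibrium of an $m\times m$ bimatrix game $(R,C)$ with payoffs in $[0,1]$ (Chen et al., 2009, Theorem 1.2).

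The standard symmetrization transfers this hardness to (B.2). Let $n=2m$, and give $M$ zero diagonal blocks and off-diagonal blocks $(1+R)/2$ and $(1+C^\top)/2$, entrywise. If the heavier block of $z$ has mass $p$, then (B.2) forces $1-p\ge p/2-1/n$. So both blocks have mass at least $1/4$ when $n\ge8$, and normalizing them gives an $8/n$-approximate equilibrium of $(R,C)$. We may assume that $n$ is large.

**Instance.** Since $\alpha<2$, we can take $1/\tau$ to be a fixed integer power of $n$ with $B\tau^2\le n^{-20}$. Put $K=n^3$ and $b=\lceil\sqrt B\rceil$. For $i,j\in[n]$ and signs $s,t$, there is a player $(i,s)$ with reference weight 1 and a probe $(j,t)'$ with reference weight $2^{-K}$. Set $A=0$ within each group, and
$$A\big((i,s),(j,t)'\big)=\tau K\big(M_{ij}-nb\,st\,\mathbf 1[i=j]\big).$$

These entries satisfy $|A|\le4n^{-6}\le1/(4n)$, so they arise from rankings as follows. Split the player–probe pairs into $2n$ perfect matchings, and choose one uniformly. Order its pairs uniformly at random, keeping each pair adjacent. Within a pair $(y,y')$, put $y$ first with probability $\frac12+2nA(y,y')$.

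For a batch, let $Z_j$ be $b/B$ times the sum of the signs of its members $(j,\pm)$. Define $Z'_i$ in the same way from the members $(i,\pm)'$. The opponent's unnormalized weights are
$$(j,t)':\ \ 2^{-K}e^{-Kc_j+nKtZ_j},\qquad\qquad(i,s):\ \ e^{Kc'_i-nKsZ'_i}, \tag{B.3}$$
where $c_j,c'_i\in[0,1]$ depend on the batch but not on its signs.

**Signs are nearly balanced.** Suppose that $\|\pi-\Phi(\pi)\|_1\le\tau^3$. For a pair of responses differing only in sign, call the mass of $+$ minus the mass of $-$ its *imbalance*.

Pair each batch with the one obtained by flipping the signs of all its members $(j,\pm)$. This negates $Z_j$ and preserves the sum of the weights in (B.3). If $\pi$ has nonnegative imbalance on $(j,\pm)$, the batch with $Z_j\ge0$ is at least as likely as its partner. The expected opponent then has nonnegative imbalance on $(j,\pm)'$, so $\Phi(\pi)$ has nonpositive imbalance on $(j,\pm)$. The same argument applies with all signs reversed, and to the probe pairs.

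Thus, on every pair, the imbalances of $\pi$ and $\Phi(\pi)$ have nonpositive product. The absolute imbalances of $\pi$ therefore sum to at most $\tau^3$. Replace $\pi$ by its average within each pair. By Lemma A.1, the new policy satisfies
$$\|\pi-\Phi(\pi)\|_1\le(2+\beta^2/4)\tau^3\le\tau\le n^{-10}.$$

Let $x_j$ be its mass on $(j,\pm)$, and let $z_j$ be the expected opponent's mass on $(j,\pm)'$. The expected opponent is now balanced on every pair. So $r_\pi(i,s)=K(Mz)_i\ge0$, and probes have nonpositive reward. It follows that $\pi$ has probe mass at most $2^{-K}+n^{-10}\le2n^{-10}$. Also,
$$\mathbb EZ_j^2=(b^2/B)\,x_j\in[x_j,4x_j],\qquad\sum_i\mathbb E(Z_i')^2\le8n^{-10}.$$

**The opponent selects probes often enough.** Except with probability $8n^{-8}$, all $|Z_i'|\le1/n$, and then every player's weight is at most $e^{2K}$. Some $j$ has $x_j\ge1/(2n)$. For this $j$,
$$\mathbb EZ_j^4/(\mathbb EZ_j^2)^2\le3+1/(Bx_j)\le3+n .$$
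By the Paley–Zygmund inequality, $|Z_j|\ge1/(2\sqrt n)$ with probability at least $1/(5n)$. In that event some probe has weight at least $e^{K(\sqrt n/2-2)}$. Hence $\|z\|_1\ge1/(6n)$ for large $n$.

**The opponent imitates the learner's support.** The players always have total weight at least 1 in (B.3). Therefore, for every $j$,
$$z_j\le\Pr\big(|Z_j|>\tfrac1{2n}\big)+2\cdot2^{-K}e^{K/2}\le16n^2x_j+2e^{-K/6}.$$
Let $S=\{j:x_j\ge n^{-7}\}$. Then $z/\|z\|_1$ has mass $O(n^{-3})$ outside $S$.

**Decoding.** For $j\in S$, the policy $\Phi(\pi)$ gives $(j,\pm)$ mass at least $n^{-8}$. Thus
$$\max_i(Mz)_i-(Mz)_j\le8\log n/K .$$
Restrict $z$ to $S$ and normalize it. Against the resulting distribution, every $j\in S$ is within $O(n^{-2}\log n)\le1/n$ of a best response.

The set $S$ can be read from $\pi$. Consider the linear program asking for a distribution supported in $S$ against which every $j\in S$ is within $1/n$ of a best response. We have shown that it is feasible, and any solution satisfies (B.2). □

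### B.4 Proof of Proposition 3.4

For fixed $y,Y_1,\dots,Y_{B-1}$,
$$\frac d{dw}\Big[-\log\mu\big(e^{-h(wa_y+\sum_la_{Y_l})}\big)\Big]=h\,q(a_y).$$
Integrate over $w\in[0,1]$, take expectations, and multiply by $B$. The value at $w=0$ does not depend on $y$. So, under the randomized rule, $r_\pi$ is the gradient of $\pi\mapsto\mathbb E\mathcal Z(\hat\pi)$ up to an additive constant.

Let $s=\|\pi^+-\pi\|_1$. Lemma A.1, equation (A.2) with $u=\pi$, and Pinsker's inequality give
$$F_B(\pi^+)-F_B(\pi)\ge S_\pi(\pi^+)-S_\pi(\pi)-\frac{\beta^2s^2}8\ge\frac{s^2}{2\gamma}-\frac{\beta^2s^2}8\ge\frac{3s^2}{8\gamma}.$$

The iterates stay in the compact set $\{\pi\ge e^{-\beta}\mu\}$, near which $F_B$ is analytic. The gradient of $F_B$ at $\pi$ equals $\gamma^{-1}\log(\pi^+/\pi)$ modulo constants. Along the simplex, the gradients at $\pi$ and at $\pi^+$ therefore have norm $O(s)$, with a constant depending on the instance and the parameters.

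Theorem 2.9 of Attouch et al. (2013) implies the following. Suppose that a sequence stays in a compact set on which $F$ is analytic, and that for some constants $a,b>0$,
$$F(x_{t+1})-F(x_t)\ge a\|x_{t+1}-x_t\|^2,\qquad\|\nabla F(x_{t+1})\|\le b\|x_{t+1}-x_t\|.$$
Then the sequence converges. Both conditions hold here, so $\pi_t$ converges. Its limit is stationary by continuity of (2.1). □
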